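# Negatively Dependent Sums Are Dominated by Independent Ones, but the Empirical Survival Function Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_1,\dots,X_n$ be negatively orthant dependent (ND) real random variables and let $X_1^*,\dots,X_n^*$ be independent with the same marginals. We prove that
$$P\Big[\big\|v_0+\sum X_iv_i\big\|>Kt\Big]\le K\,P\Big[\big\|v_0+\sum X_i^*v_i\big\|>t\Big]$$
for all $t>0$ and all vectors $v_i$ of any normed space, where $K$ is a universal constant. No moment condition is needed. For integrable variables we also prove a comparison in the convex order with the symmetrized independent vector. Consequently the maximal inequalities of Kolmogorov and Rosenthal hold for centered ND variables without logarithmic factors, and every strong law for weighted sums passes from independent to ND variables. The empirical survival function behaves differently. For ND samples with a common marginal, its largest expected uniform error is asymptotic to $\frac12\sqrt{(\log n)/n}$. An error of this order occurs almost surely, for all large $n$, along one stationary negatively associated sequence.

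**Key words:** Negative dependence. Maximal inequality. Convex order. Survival function. Wavelets

## INTRODUCTION

Let $\{X_n,n\ge1\}$ be real random variables. When they have a common survival function $\overline F(x)=P[X_1>x]$, write
$$\overline F_n(x)=\frac1n\sum_{i=1}^n1\{X_i>x\},\qquad D_n=\sup_x|\overline F_n(x)-\overline F(x)|.$$
Bagai and Prakasa Rao [1] studied the consistency of $\overline F_n$ under association, and Doosti and Zarei [2] under negative association (NA). Doosti [3] introduced a wavelet projection of $\overline F_n$ for independent data. He remarked that a suitable form of Rosenthal's inequality should carry his results over to ND data. This remark raises a general question: which inequalities for independent variables survive negative dependence?

Much is known for NA variables. Matuła [4] proved Kolmogorov's inequality and the sufficiency part of the three series theorem. Shao [5] compared convex functions of the sum, and increasing convex functions of the maximal partial sum, with their independent counterparts. Christofides and Vaggelatou [6] obtained such a comparison for supermodular functions.

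The ND condition of Ebrahimi and Ghosh [7] is weaker, since it restricts only the probabilities of orthants, and these arguments do not apply to it. Asadian *et al.* [8] proved Rosenthal's inequality for a single ND sum. The method of Móricz [9] turns it into a maximal inequality of order $r$ at the cost of a factor $(\log n)^r$. For $r>2$ this factor can be traded for a larger right-hand side. Rio [10] and Thành [11] avoided the logarithm in particular strong laws for dependent sequences by truncating at several scales. Narayanan [12] showed that Kolmogorov's inequality holds under four-wise independence and fails under three-wise independence. To our knowledge it has remained open for general ND variables.

In this paper we answer the question for all linear statistics at once. Theorem 1 shows that ND sums are dominated by independent sums in every norm, up to a universal constant. We know of no earlier result of this generality even for NA variables, although the comparison of expected norms for symmetric $\pm1$ variables follows from the theorem of Bednorz and Latała [13].

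The proof rests on two deep results. One is the decomposition theorem of Bednorz and Martynek [14], in the form given by Talagrand [15]. The other is the theorem of Park and Pham [16] on positive selector processes. Our contribution is to represent an arbitrary ND vector by indicators to which both results apply. The passage from suprema to the convex order follows an idea of van Handel [17] and Liu [18] for subgaussian vectors.

We then show that no such principle holds for $D_n$. For independent data $ED_n=O(n^{-1/2})$, by Dvoretzky *et al.* [19]. Theorem 2 finds the exact worst case under ND, which is larger by a factor of order $\sqrt{\log n}$. Theorem 3 shows that NA and stationarity together do not remove this factor.

Section 2 contains the definitions, the quoted results and two lemmas. Section 3 contains the theorems, and section 4 lists some open problems.

## PRELIMINARY

The variables $X_1,\dots,X_n$ are ND if, for all real $x_1,\dots,x_n$,
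$$P\Big[\bigcap_i\{X_i>x_i\}\Big]\le\prod_iP[X_i>x_i],\qquad P\Big[\bigcap_i\{X_i\le x_i\}\Big]\le\prod_iP[X_i\le x_i].$$
They are NA if $\mathrm{Cov}(f,g)\le0$ whenever $f$ and $g$ are bounded nondecreasing functions of disjoint sets of the variables [20]. An infinite sequence has either property if all its finite subfamilies do. NA implies ND.

ND is equivalent to
$$E\prod_ig_i(X_i)\le\prod_iEg_i(X_i)\tag{2.1}$$
for nonnegative functions $g_i$ that are all nondecreasing or all nonincreasing. So ND is preserved by coordinatewise maps that are all monotone in the same direction, and by joining independent families. By (2.1), Hoeffding's inequality [21] holds for bounded ND variables.

Throughout, $X^*$ has independent coordinates with the same marginals as $X$. We put $\widetilde X=X^*-X^{**}$, where $X^{**}$ is an independent copy of $X^*$. The $\varepsilon_j$ are independent symmetric signs, independent of all other variables. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

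For integrable random vectors, write $U\preceq V$ if $E\Phi(U)\le E\Phi(V)$ for every real-valued convex $\Phi$. By monotone convergence, it suffices to test maxima of finitely many affine functions. The relation is preserved by linear maps. If both vectors have independent coordinates, it can be checked one coordinate at a time.

For symmetric integrable real variables $R,W$ and $a\ge1$,
$$P[|R|>u]\le aP[|W|>u]\ \text{ for all }u>0\quad\Longrightarrow\quad R\preceq aW.\tag{2.2}$$
Indeed, let $\beta$ be an independent Bernoulli$(1/a)$ variable. Then $R\preceq a\beta R$ by Jensen's inequality. Moreover $|\beta R|$ is stochastically smaller than $|W|$, and $\Phi(u)+\Phi(-u)$ is nondecreasing for $u\ge0$.

Let $W_1,\dots,W_n$ be independent symmetric vectors with partial sums $S_k$. Lévy's inequalities [22] bound both $P[\max_k\|S_k\|>u]$ and $P[\max_k\|W_k\|>u]$ by $2P[\|S_n\|>u]$. Suppose that $\|W_k\|\le b$ for all $k$. Stopping when $\|S_k\|$ first exceeds $u$ and using Lévy's inequality twice gives the Hoffmann-Jørgensen inequality
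$$P[\|S_n\|>u+v+b]\le4P[\|S_n\|>u]\,P[\|S_n\|>v].\tag{2.3}$$

We quote three results. In the first two, $T$ is a finite set and $\gamma_1,\gamma_2$ are Talagrand's chaining functionals. Apart from these two statements, we need only the fact that they are homogeneous in the distance.

**Theorem A** (decomposition of random series; [15, Section 11.10], after [14]): *Let $Z_1,\dots,Z_N$ be independent bounded random functions on $T$, and let $S=E\max_t\sum_j\varepsilon_jZ_j(t)$. Then $Z_j=Z_j^1+Z_j^2$, where each of the sequences $(Z_j^1)$ and $(Z_j^2)$ is independent, and*
$$\gamma_2(T,d_2)+\gamma_1(T,d_\infty)\le CS,\qquad E\max_t\sum_j|Z_j^2(t)|\le CS.$$
*Here $d_2(s,t)^2=\sum_jE|Z_j^1(s)-Z_j^1(t)|^2$ and $d_\infty(s,t)=\max_j\|Z_j^1(s)-Z_j^1(t)\|_\infty$.*

**Theorem B** (chaining; [15, Section 4.5]): *Let $d_2,d_\infty$ be two distances on $T$, and let $(V_t)$ be a centered process such that*
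$$P[|V_s-V_t|\ge u]\le2\exp\Big(-\min\Big\{\frac{u^2}{d_2(s,t)^2},\frac u{d_\infty(s,t)}\Big\}\Big)\quad\text{for all }u>0.$$
*Then $E\max_{s,t}|V_s-V_t|\le C(\gamma_2(T,d_2)+\gamma_1(T,d_\infty))$.*

**Theorem C** (Park and Pham [16]): *On the subsets of a finite set, let $f(B)=\max_\lambda\sum_{a\in B}\lambda_a$, where $\lambda$ ranges over finitely many nonnegative vectors. Let $B_\delta$ contain each point independently with probability $\delta\in(0,1)$. There is a family $\mathcal G$ of subsets with $\sum_{G\in\mathcal G}\delta^{|G|}\le1/2$ such that every $B$ with $f(B)>C\,Ef(B_\delta)$ contains a member of $\mathcal G$.*

Our first lemma combines these results.

**Lemma 1:** *Let $J$ be finite, let $\eta$ be a random element of $\{0,1\}^J$ and put $\bar\eta=\eta-E\eta$. Suppose that, for some $\pi_j\in(0,1/2]$ and $A\ge1$,*
$$E\exp\langle t,\bar\eta\rangle\le\exp\Big(A\sum_j\pi_jt_j^2\Big)\quad\text{whenever }\max_j|t_j|\le\tfrac1{16},\tag{2.4}$$
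$$P[\eta_j=1\text{ for all }j\in G]\le\prod_{j\in G}\pi_j\quad\text{for all }G\subset J.\tag{2.5}$$
*Let the $\xi_j$ be independent Bernoulli$(\pi_j)$ variables. Then $\bar\eta\preceq C_A(\varepsilon_j\xi_j)_{j\in J}$, where $C_A$ depends only on $A$.*

**Proof:** Let $T\subset\mathbf R^J$ be finite and put $S=E\max_{t\in T}\sum_jt_j\varepsilon_j\xi_j$. We first show that
$$P\Big[\max_{s,t\in T}\langle t-s,\bar\eta\rangle\le C_AS\Big]\ge\frac14.\tag{2.6}$$

Apply Theorem A to $Z_j(t)=t_j\xi_j$. We may take the triples $(\xi_j,Z_j^1,Z_j^2)$ to be independent, since replacing them by independent copies changes neither conclusion. Put
$$t_j^1=E[Z_j^1(t)\mid\xi_j=1],\qquad t_j^2=t_j-t_j^1,\qquad h(x)=\max_{t\in T}\sum_j|t_j^2|\,x_j,$$
where the superscripts are labels. By Jensen's inequality,
$$\sum_j\pi_j|s_j^1-t_j^1|^2\le d_2(s,t)^2,\qquad\max_j|s_j^1-t_j^1|\le d_\infty(s,t),\qquad Eh(\xi)\le CS.$$
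By (2.4) and Chernoff's bound, $V_t=\langle t^1,\bar\eta\rangle$ satisfies the hypothesis of Theorem B with the distances $2\sqrt A\,d_2$ and $32d_\infty$. Markov's inequality then gives $\max_{s,t}|V_s-V_t|\le C\sqrt A\,S$ with probability at least $3/4$.

For the other part, $|\langle t^2,\bar\eta\rangle|\le h(\eta)+h(E\eta)$, and $h(E\eta)\le h(\pi)\le Eh(\xi)$. So (2.6) follows once we show that $P[h(\eta)>C\,Eh(\xi)]\le1/2$.

Let $\delta=\min_j\pi_j$, and replace each index $j$ by a group of $n_j=\lceil\pi_j/\delta\rceil$ points. For a set $B$ of points, let $f(B)$ be the value of $h$ at the indicator vector of the groups that $B$ meets. This $f$ has the form required in Theorem C: choose $t$ and one point in each group, and give the point chosen in group $j$ the weight $|t_j^2|$.

The set $B_\delta$ meets the groups independently, with probabilities at most $2\pi_j$. Discard each group independently with probability $1/2$. Since $h$ is convex, homogeneous and nondecreasing, this gives $Ef(B_\delta)\le2Eh(\xi)$.

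Now form a random set $B$ by picking one point uniformly and independently from each group with $\eta_j=1$. Then $f(B)=h(\eta)$, and (2.5) gives $P[G\subset B]\le\delta^{|G|}$ for every $G$. Theorem C and a union bound complete the proof of (2.6).

Next, let $\Phi(x)=\max_{k\le m}(\langle a_k,x\rangle-b_k)$, where $b_1=\min_kb_k$. Let $k(x)$ be the first maximizing index, put $\beta=Eb_{k(\bar\eta)}$, and fix $\epsilon>0$. The vector $\boldsymbol\eta$ formed by $N$ independent copies of $\eta$ satisfies (2.4) and (2.5) with the same $A$. We apply (2.6) to it with
$$T_N=\Big\{(a_{k_1},\dots,a_{k_N}):\ \sum_{l=1}^Nb_{k_l}\le N(\beta+\epsilon)\Big\}.$$
This set contains $s=(a_1,\dots,a_1)$. Since $\langle a_k,x\rangle\le\Phi(x)+b_k$, the corresponding expected supremum $S_N$ satisfies
$$C_AS_N\le N\big(E\Phi(C_A(\varepsilon_j\xi_j)_j)+\beta+\epsilon\big).$$
Now choose $k_l$ to be the maximizing index for the $l$th copy. By the law of large numbers, with probability tending to one, the resulting vector $t$ lies in $T_N$ and
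$$\langle t-s,\bar{\boldsymbol\eta}\rangle\ge N\big(E\Phi(\bar\eta)+\beta-\epsilon\big).$$
For large $N$ this event meets the event in (2.6). Hence $E\Phi(\bar\eta)\le E\Phi(C_A(\varepsilon_j\xi_j)_j)+2\epsilon$, and $\epsilon$ is arbitrary. ∎

Indicators of intervals are not monotone, so (2.1) does not apply to them. The next lemma shows that they can still be controlled if the tail probabilities at the endpoints decrease geometrically.

**Lemma 2:** *Let $Y_1,\dots,Y_n$ be ND. For each $i$, take finitely many thresholds $y_{i0}<y_{i1}<\cdots$ such that the numbers $\pi_{ik}=P[Y_i>y_{ik}]$ lie in $(0,1/2]$ and satisfy $\pi_{i,k+2}\le\pi_{ik}/2$. Let $\eta_{ik}$ indicate that $y_{ik}$ is the largest threshold exceeded by $Y_i$. Then $(\eta_{ik})$ satisfies (2.4) and (2.5) with a universal constant $A$.*

**Proof:** Put $I_{ik}=1\{Y_i>y_{ik}\}$. For each $i$ at most one $\eta_{ik}$ equals one, and $\eta_{ik}\le I_{ik}$. So (2.5) follows from ND.

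Fix $i$ and drop it from the notation. Let $g=\sum_kw_kI_k$ with $0\le w_k\le1/4$, and let $v=\sum_k\pi_kw_k^2$. We claim that
$$Eg^2e^g\le Cv.\tag{2.7}$$
We may assume $v>0$. Since $\pi_{k+l}\le2^{-\lfloor l/2\rfloor}\pi_k$,
$$Eg^2=\sum_{k,l}w_kw_l\pi_{\max(k,l)}\le\sum_{k,l}2^{-\lfloor|k-l|/2\rfloor/2}\,(w_k\sqrt{\pi_k})(w_l\sqrt{\pi_l})\le Cv.$$
Call $k$ *rare* if $\pi_k\le v$. Over the other indices $\sum1/\pi_k\le4/v$, so their weights sum to at most $2$ by the Cauchy-Schwarz inequality. The event that no rare indicator equals one therefore contributes at most $e^2Eg^2$ to (2.7).

The event that exactly $l\ge1$ rare indicators equal one has probability at most $2^{-\lfloor(l-1)/2\rfloor}v$, and on it $g\le2+l/4$. Since $e^{1/4}<\sqrt2$, summing over $l$ proves (2.7).

Now $e^{\pm g}\le1\pm g+g^2e^g/2$, and $g$ is a nondecreasing function of $Y_i$. So (2.1) and (2.7) give
$$E\exp\Big(\pm\sum_{i,k}w_{ik}(I_{ik}-\pi_{ik})\Big)\le\exp\Big(C\sum_{i,k}\pi_{ik}w_{ik}^2\Big),\qquad0\le w_{ik}\le\tfrac14.\tag{2.8}$$

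Finally, $\sum t_{ik}\eta_{ik}=\sum u_{ik}I_{ik}$, where $u_{ik}=t_{ik}-t_{i,k-1}$ and $t_{i,-1}=0$. If all $|t_{ik}|\le1/16$, then $|u_{ik}|\le1/8$. Also $\sum\pi_{ik}u_{ik}^2\le4\sum\pi_{ik}t_{ik}^2$. Write $u=u^+-u^-$, use the Cauchy-Schwarz inequality, and apply (2.8) with $w=2u^+$ and $w=2u^-$. This gives (2.4). ∎

## MAIN RESULTS

**Theorem 1:** *There is a universal constant $K$ such that the following hold for every ND vector $X=(X_1,\dots,X_n)$.*

*(a) If $X$ is integrable, then $E\Phi(X-EX)\le E\Phi(K\widetilde X)$ for every convex $\Phi:\mathbf R^n\to\mathbf R$.*

*(b) Without any moment condition, for all vectors $v_0,\dots,v_n$ of a normed space and all $t>0$,*
$$P\Big[\Big\|v_0+\sum_{i=1}^nX_iv_i\Big\|>Kt\Big]\le K\,P\Big[\Big\|v_0+\sum_{i=1}^nX_i^*v_i\Big\|>t\Big].\tag{3.1}$$

**Proof:** (a) First suppose that $X$ is bounded. Let $m_i$ be a median of $X_i$ and put $Y_i=(X_i-m_i)^+$. The vector $Y$ is ND. We show that
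$$Y-EY\preceq C\widetilde X.\tag{3.2}$$

*Choice of thresholds.* Fix $i$, drop it from the notation, and put $H(y)=P[Y>y]$, so that $H(0)\le1/2$. Set $c_0=0$ and, as long as $H(c_k)>0$,
$$c_{k+1}=\max\big\{2c_k,\ \inf\{y:H(y)\le H(c_k)/2\}\big\}.$$
At each step the value at least doubles and the tail probability at least halves. Partitions of this kind are familiar in interpolation theory [23]. If $H(0)>0$, then $c_1>0$ by right continuity. The construction stops because $Y$ is bounded. Whichever term attains the maximum,
$$H(c_k)\le2H(c_{k+1}/2).\tag{3.3}$$

Choose $y_k$ uniformly in $[c_k,c_{k+1})$, independently of $X$, and put
$$Y'=\sum_k(c_{k+1}-c_k)\,1\{Y>y_k\}.$$
Do this for every coordinate. The average of $Y'$ over the thresholds is $Y$. By Jensen's inequality, it suffices to prove (3.2) for $Y'$ with the thresholds fixed.

Let $\pi_k=H(y_k)$, and discard the indices with $\pi_k=0$. We have
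$$\pi_{k+2}\le H(c_{k+2})\le H(c_{k+1})/2\le\pi_k/2,$$
so Lemma 2 applies. Also $Y_i'=\sum_kc_{i,k+1}\eta_{ik}$, which is linear in $\eta$. Lemma 1 therefore gives
$$Y'-EY'\preceq C(R_1,\dots,R_n),\qquad R_i=\sum_kc_{i,k+1}\varepsilon_{ik}\xi_{ik}.\tag{3.4}$$
The $R_i$ are independent and symmetric.

*Comparison of $R_i$ with $\widetilde X_i$.* Since the $c_k$ at least double, $|R_i|\le2\max_kc_{k+1}\xi_k$. Let $u>0$, and let $l$ be the first index with $2c_{l+1}>u$. If there is none, then $|R_i|\le u$. Otherwise (3.3) gives
$$P[|R_i|>u]\le\sum_{k\ge l}\pi_k\le4\pi_l\le8H(c_{l+1}/2)\le8H(u/4).$$
On the other hand, for $y>0$,
$$P[|\widetilde X_i|>y]\ge2P[X_i^*>m_i+y]\,P[X_i^{**}\le m_i]\ge H(y).$$
So $R_i\preceq32\widetilde X_i$ by (2.2). Together with (3.4), this proves (3.2).

The same argument applies to $Z_i=(m_i-X_i)^+$, since $-X$ is ND. Now $X-EX$ is the average of $2(Y-EY)$ and $-2(Z-EZ)$, and $\widetilde X$ is symmetric. This proves (a) for bounded $X$.

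For integrable $X$, clip each coordinate to $[-b,b]$. Clipping preserves ND and does not increase $|\widetilde X_i|$. By (2.2), the centered clipped vector is therefore $\preceq K\widetilde X$. Letting $b\to\infty$ gives (a) for maxima of finitely many affine functions, and hence for all convex $\Phi$.

(b) Let $K_0$ be the constant obtained in (a). Omit the indices $i\ge1$ with $v_i=0$, and write $S(x)=\sum_{i\ge1}x_iv_i$. Put $q=P[\|v_0+S(X^*)\|>t]$. We may assume that $q$ is below a small universal constant, since otherwise (3.1) is trivial for large $K$.

We have $P[\|S(\widetilde X)\|>2t]\le2q$. By Lévy's inequality, $P[\max_i\|\widetilde X_iv_i\|>2t]\le4q$. By independence,
$$\sum_iP[\|\widetilde X_iv_i\|>2t]\le-\log(1-4q)\le5q.$$
Let $W_i$ be $X_i$ clipped to the interval with center $m_i$ and radius $2t/\|v_i\|$. The vector $W$ is ND. Since $P[|X_i-m_i|>y]\le2P[|\widetilde X_i|>y]$, both $P[W\ne X]$ and $P[W^*\ne X^*]$ are at most $10q$. Hence
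$$P[\|v_0+S(W^*)\|>t]\le11q,\qquad P[\|S(\widetilde W)\|>2t]\le22q.\tag{3.5}$$

The summands of $S(\widetilde W)$ have norm at most $4t$. Iterating (2.3) gives $P[\|S(\widetilde W)\|>6kt]\le(88q)^k$ for $k\ge1$. It follows that
$$E(\|S(\widetilde W)\|-6t)^+\le Cqt.$$
Apply (a) to $W$ with $\Phi(x)=(\|S(x)\|-6K_0t)^+$, and then Markov's inequality. This gives
$$P[\|S(W-EW)\|>7K_0t]\le Cq.\tag{3.6}$$

The same bound holds for $W^*$, which is also ND. Since $q$ is small, comparing it with (3.5) shows that $\|v_0+S(EW)\|\le(7K_0+1)t$. Hence, by (3.6),
$$P[\|v_0+S(X)\|>(14K_0+1)t]\le(C+10)q.$$
Both (a) and (b) remain true when the constant is increased, so one $K$ serves for both. ∎

**Corollary 1:** *Let $X_1,\dots,X_n$ be ND with mean zero, and let $v_1,\dots,v_n$ belong to a normed space. For every $r\ge1$,*
$$E\max_{k\le n}\Big\|\sum_{i\le k}X_iv_i\Big\|^r\le(4K)^r\,E\Big\|\sum_{i\le n}X_i^*v_i\Big\|^r.$$
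*In particular, for $r\ge2$ there is a constant $C_r$, depending only on $r$, such that*
$$E\max_{k\le n}\Big|\sum_{i\le k}X_i\Big|^r\le C_r\Big\{\Big(\sum_{i\le n}EX_i^2\Big)^{r/2}+\sum_{i\le n}E|X_i|^r\Big\}.\tag{3.7}$$

**Proof:** Apply Theorem 1(a) to $\Phi(x)=\max_k\|\sum_{i\le k}x_iv_i\|^r$, and then use Lévy's inequality and the triangle inequality. Rosenthal's inequality for independent variables gives (3.7). ∎

The case $r=2$ of (3.7) is Kolmogorov's inequality, up to a constant.

**Corollary 2:** *Let $\{X_n,n\ge1\}$ be ND, and let all coefficients below belong to a Banach space.*

*(a) If $\sum X_i^*v_i$ converges a.s., then so does $\sum X_iv_i$.*

*(b) Let $T_n=v_{n0}+\sum_{i\le k_n}X_iv_{ni}$ with $k_n$ finite, and define $T_n^*$ in the same way from $X^*$. If $\limsup\|T_n^*\|\le c$ a.s. for a constant $c\ge0$, then $\limsup\|T_n\|\le Kc$ a.s.*

**Proof:** Apply (3.1) to $(T_m,\dots,T_M)$ with the maximum norm, and let $M\to\infty$. For $t>c$ this gives
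$$P\Big[\sup_{n\ge m}\|T_n\|>Kt\Big]\le K\,P\Big[\sup_{n\ge m}\|T_n^*\|>t\Big]\longrightarrow0\quad\text{as }m\to\infty,$$
which proves (b). The same argument for $\sup_{n>m}\|\sum_{m<i\le n}X_iv_i\|$ gives the Cauchy criterion in (a). ∎

Thus Kolmogorov's three series conditions suffice for the convergence of an ND series. Part (b) transfers every strong law for weighted sums, and also the upper half of the law of the iterated logarithm up to the factor $K$.

We now turn to the survival function. The random function $1\{X_i>\cdot\}$ is monotone in $X_i$ but not linear, and this changes the answer.

**Theorem 2:** *(a) With the supremum taken over all ND vectors $(X_1,\dots,X_n)$ with a common marginal law,*
$$\lim_{n\to\infty}\sqrt{\frac n{\log n}}\ \sup ED_n=\frac12.$$
*Moreover, for every $b<1/2$ and all large $n$, there is an exchangeable ND vector with uniform marginals for which $D_n\ge b\sqrt{(\log n)/n}$ a.s.*

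*(b) Every identically distributed ND sequence satisfies*
$$\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,D_n\le\frac12\quad a.s.$$
*Equality holds for some ND sequence with uniform marginals, not necessarily stationary.*

**Proof:** *Upper bounds.* Consider the open and closed upper half-lines at the quantiles of orders $l/\lceil\sqrt n\rceil$. There are at most $2\sqrt n$ of them. By monotonicity, $D_n$ exceeds the largest error on these half-lines by at most $n^{-1/2}$. Hoeffding's inequality gives
$$P[D_n>u+n^{-1/2}]\le4\sqrt n\,e^{-2nu^2}.\tag{3.8}$$
Integration gives the upper bound in (a).

For (b), let $n_k=\lceil(1+\epsilon)^k\rceil$ and $\ell=n_{k+1}-n_k$. By (3.8) and the Borel-Cantelli lemma, the bound in (b) holds along $(n_k)$.

Fix one of the half-lines used for $n_k$, and consider the centered partial sums of its indicators over $(n_k,n_{k+1}]$. By (3.1) and Hoeffding's maximal inequality for independent variables, their largest absolute value exceeds $K\sqrt{\ell\log n_k}$ with probability at most $2Kn_k^{-2}$. Hence, almost surely, for all large $k$ and all $n_k<n\le n_{k+1}$,
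$$nD_n\le n_kD_{n_k}+K\sqrt{\ell\log n_k}+\ell\, n_k^{-1/2}.$$
Since $\ell/n_k\to\epsilon$, letting $\epsilon\to0$ proves the bound.

*Construction.* Fix $0<b<1/2$ and put
$$k=\lceil b\sqrt{n\log n}\,\rceil,\qquad L=\lfloor\sqrt n/\log n\rfloor,\qquad\nu_c=\lfloor n/2\rfloor+ck\quad(1\le c\le L).$$
Choose $\gamma$ uniformly in $\{1,\dots,L\}$ and an independent symmetric sign $\sigma$. Let
$$N_c=\nu_c+\sigma k\,1\{c=\gamma\}.$$
These numbers are nondecreasing in $c$, and $N_c/n\to1/2$ uniformly because $Lk=o(n)$.

Given the $N_c$, choose $X$ uniformly among the vectors of $\{0,\dots,L\}^n$ having exactly $N_c$ coordinates less than $c$, for every $c$. Then $X$ is exchangeable, $P[X_i<c]=\nu_c/n$, and $D_n=k/n$.

We verify that $X$ is ND. By exchangeability, it suffices to treat lower orthants of the form $\{X_i<c_i,\ i\le r\}$ with $1\le c_1\le\dots\le c_r\le L$. Let $\kappa$ be the least possible value of $(n-N_c)/N_c$, so that $\kappa\to1$. Given the $N_c$, the probability of the orthant is
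$$\prod_{i=1}^r\frac{(N_{c_i}-i+1)^+}{n-i+1}\le\exp\Big(-\frac{\kappa r(r-1)}{2n}\Big)\prod_{i=1}^r\frac{N_{c_i}}n.\tag{3.9}$$
Let $r_c$ be the number of $i$ with $c_i=c$, and let $z=\max_ck/\nu_c$. Averaging over $\sigma$ and $\gamma$ gives
$$E\prod_{i=1}^r\frac{N_{c_i}}{\nu_{c_i}}\le1+\frac1L\sum_c\sum_{l\ge1}\binom{r_c}{2l}z^{2l}\le1+\frac1L\sum_{l\ge1}\frac{(r(r-1)z^2)^l}{(2l)!}.\tag{3.10}$$

Put $\mu=nz^2/(2\kappa)=(2b^2+o(1))\log n$. Comparing power series term by term, (3.10) is at most $\exp(\kappa r(r-1)/(2n))$ provided that
$$(4\mu)^l\,\frac{l!}{(2l)!}\le L\quad\text{for all }l\ge1.$$
Since $\binom{2l}l\ge4^l/(2l)$, the left side is at most $2l\mu^l/l!\le2\mu e^\mu=n^{2b^2+o(1)}$. This is less than $L$ for large $n$, because $2b^2<1/2$.

So (3.9) and (3.10) give the lower orthant inequality. The upper orthant inequality follows in the same way, with $n-N_c$ and $n-\nu_c$ in place of $N_c$ and $\nu_c$.

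To obtain uniform marginals, let $F$ be the distribution function of $X_i$, take independent uniform variables $V_i$, and put
$$U_i=(1-V_i)F(X_i-)+V_iF(X_i).\tag{3.11}$$
The $U_i$ are uniform. They are ND by (2.1), since $U_i$ is nondecreasing in $X_i$. As $X_i=F^{-1}(U_i)$, this transformation does not decrease $D_n$. This proves (a).

Finally, join independent blocks of this kind with $b\uparrow1/2$, choosing each block longer than the square of the total length of the earlier ones. The resulting sequence gives equality in (b). ∎

The example above changes with $n$ and is only shown to be ND. The next theorem removes both restrictions, at the price of the constant.

**Theorem 3:** *There are a strictly stationary NA sequence with uniform marginals and a constant $c>0$ such that*
$$\liminf_{n\to\infty}\sqrt{\frac n{\log n}}\,D_n\ge c\quad a.s.$$

**Proof:** The transformation (3.11) preserves stationarity. It also preserves NA, because it is nondecreasing in $(X_i,V_i)$; see [20]. So we may use any marginal law.

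*Construction.* Let $B=10^8$, $\tau_j=B^j$ and
$$r_j(k)=\tau_j^{-1}(1-|k|/\tau_j)^+,\qquad j\ge0,\ k\in\mathbf Z.$$
This is the covariance function of a moving average of $\tau_j$ independent standard normal variables. Its Fourier transform satisfies
$$\hat r_{j+1}(\lambda)=\hat r_j(\lambda)\,\Big|B^{-1}\sum_{l=0}^{B-1}e^{\mathrm il\tau_j\lambda}\Big|^2\le\hat r_j(\lambda).$$
So $r_j-r_{j+1}$ is also a covariance function. For each binary word $w$ of length $j\ge0$, let $(G_i^w)_{i\in\mathbf Z}$ be a centered stationary Gaussian sequence with covariance $r_j-r_{j+1}$. Take all these sequences independent.

Let $\Omega$ be the countable set of infinite binary sequences with finitely many ones. Write $\omega|j$ for the first $j$ digits of $\omega$. Define
$$x(\omega)=\sum_{l\ge1}\omega_l3^{-l},\qquad Y_i(\omega)=\sum_{j\ge0}G_i^{\omega|j},\qquad X_i=\sup\{x(\omega):Y_i(\omega)>x(\omega)\},$$
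with $X_i=-1$ if the set is empty. The sequence $(X_i)$ is stationary.

*Negative association.* Let $k\ne0$. If $\omega$ and $\omega'$ first differ at digit $d$, the covariances telescope:
$$\mathrm{Cov}(Y_i(\omega),Y_{i+k}(\omega'))=r_0(k)-r_d(k)=-r_d(k)\le0.\tag{3.12}$$
If $\omega=\omega'$, the covariance is zero.

For centered jointly Gaussian vectors $U,V$ and smooth $f,g$ with bounded derivatives, the classical interpolation formula (as used by Pitt [24]) reads
$$\mathrm{Cov}(f(U),g(V))=\sum_{a,b}\mathrm{Cov}(U_a,V_b)\int_0^1E\big[\partial_af(U)\,\partial_bg(sV+\sqrt{1-s^2}\,V')\big]ds,$$
where $V'$ is an independent copy of $V$.

If $\Omega$ is replaced by a finite subset, $X_i$ becomes a nondecreasing and a.s. continuous function of finitely many values of $Y_i$. By (3.12) and smoothing, these approximations are NA. They increase to $X_i$ as the subset grows, and NA is preserved under limits. So $(X_i)$ is NA.

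*A shift common to the sample.* Fix a large $j$ and put $\tau=\tau_j$. For $|k|<\tau$,
$$r_j(k)-r_{j+1}(k)=b^2+\frac{1-B^{-2}}{2\tau}\Big(1-\frac{2|k|}\tau\Big),\qquad b^2=\frac{(1-B^{-1})^2}{2\tau}.$$
The function $1-2|k|/\tau$ is a covariance on $\{1,\dots,\tau\}$. It belongs to a symmetric sign that flips at a uniform point of $(0,\tau)$.

Hence, for words $w$ of length $j$ and for $1\le i\le\tau$, we may write $G_i^w=G_i^{w\circ}+\theta_w$. Here the $\theta_w$ are independent $N(0,b^2)$ variables, independent of the Gaussian variables $G_i^{w\circ}$ and of all other levels.

Conditioning on $\theta$ only decreases the covariances (3.12). So $X_1,\dots,X_\tau$ are NA given $\theta$. They are also conditionally identically distributed. Put
$$x(w)=x(w00\dots),\qquad\Psi_w(\theta)=P[X_i\ge x(w)\mid\theta].$$

*The response to the shift.* Order the words of length $j$ lexicographically. If $\omega<\omega'$ first differ at digit $d$, then $x(\omega')-x(\omega)\ge3^{-d}/2$. It follows that
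$$\Psi_w(\theta)=P\Big[G_i^\emptyset+\max_{w'\ge w}\big(M(w')+\theta_{w'}\big)>0\ \Big|\ \theta\Big],\tag{3.13}$$
where
$$M(w')=\sup_{\omega|j=w'}\big(Y_i(\omega)-G_i^\emptyset-\theta_{w'}-x(\omega)\big).$$
The objects $G_i^\emptyset$, $M$ and $\theta$ are independent.

Let $\mathcal E$ be the event that $|G_i^u|\le3^{-l}/100$ for every word $u$ of every length $l\ge1$, with $G_i^{u\circ}$ in place of $G_i^u$ when $l=j$. By Chebyshev's inequality,
$$P[\mathcal E^c]\le10^4\sum_{l\ge1}(18/B)^l<0.01.$$
The same sum and the Borel-Cantelli lemma show that $M$ is a.s. finite. On $\mathcal E$ we have $|M(w)|\le0.51$, and $M(w)-M(w')\ge0.4\cdot3^{-j}$ for all $w'>w$.

Suppose that $\|\theta\|_\infty\le3^{-j}/10$. On $\mathcal E$, the maximum in (3.13) is then attained at $w'=w$, both for $\theta$ and for $0$. The density of $G_i^\emptyset$ is at most $1$ everywhere and at least $1/4$ on $[-0.6,0.6]$. Integrating first over $G_i^\emptyset$, we obtain
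$$\Psi_w(\theta)-\Psi_w(0)\le|\theta_w|+0.01\|\theta\|_\infty,\tag{3.14}$$
$$\Psi_w(\theta)-\Psi_w(0)\ge0.24\,\theta_w-0.01\|\theta\|_\infty\quad\text{if }\theta_w\ge0.\tag{3.15}$$

For arbitrary $\theta$, the difference is at most $\|\theta\|_\infty$. Moreover $E\|\theta\|_\infty\le2b\sqrt j$, and
$$E\big[\|\theta\|_\infty1\{\|\theta\|_\infty>3^{-j}/10\}\big]\le10\cdot6^jb^2=o(b).$$
Taking expectations in (3.14) therefore gives, for large $j$ and every $w$,
$$p_w:=P[X_i\ge x(w)]\le\Psi_w(0)+0.03\,b\sqrt j.\tag{3.16}$$

*Conclusion.* There are $2^j$ variables $\theta_w$, and $1<2\log2<4$. So, outside events whose probabilities are summable in $j$,
$$\max_w\theta_w\ge b\sqrt j,\qquad\|\theta\|_\infty\le2b\sqrt j\le3^{-j}/10.$$
At the maximizing word $w$, (3.15) and (3.16) give $\Psi_w(\theta)-p_w\ge b\sqrt j/10$.

This word depends only on $\theta$. Applying (3.7) with $r=4$, conditionally on $\theta$, gives
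$$P\Big[\max_{n\le\tau}\Big|\sum_{i\le n}\big(1\{X_i\ge x(w)\}-\Psi_w(\theta)\big)\Big|>j^{1/3}\sqrt\tau\Big]\le Cj^{-4/3}.$$
By the Borel-Cantelli lemma, almost surely, for all large $j$ and all $\tau_{j-1}<n\le\tau_j$,
$$D_n\ge\frac{b\sqrt j}{10}-\frac{Bj^{1/3}}{\sqrt{\tau_j}}.$$
Since $b\ge1/(2\sqrt{\tau_j})$, $\tau_j<Bn$ and $j\ge\log n/\log B$, the theorem follows. ∎

Finally we return to the estimator of [3],
$$\widehat F_n=\sum_{k\in\mathbf Z}\hat\alpha_{j,k}\,\phi_{j,k},\qquad\hat\alpha_{j,k}=\frac1n\sum_{i=1}^n\int_{-\infty}^{X_i}\phi_{j,k}(t)\,dt.$$
Here $\phi$ is a compactly supported orthonormal scale function of class $C^N$, and $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$. Put
$$\Lambda=\sup_x\int\Big|\sum_k\phi(x-k)\phi(y-k)\Big|\,dy.$$

**Corollary 3:** *Let $\{X_n,n\ge1\}$ be identically distributed and ND. Suppose that, on a neighborhood of a compact interval $I$, $\overline F$ agrees with a function in the Besov space $B^s_{p,q}$, where $1/p<s<N$. Choose $j=j_n$ with $2^{j(s-1/p)}\ge\sqrt n$. Then*
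$$E\|\widehat F_n-\overline F\|_{L_r(I)}^r=O(n^{-r/2})\quad\text{for }1\le r<\infty,$$
*and*
$$\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\ \sup_{x\in I}|\widehat F_n(x)-\overline F(x)|\le\frac\Lambda2\quad a.s.$$

**Proof:** We have $\widehat F_n=P_j\overline F_n$, where $P_j$ is the wavelet projection. At each point, $P_j$ integrates against a kernel of $L_1$ norm at most $\Lambda$. The bias is $O(2^{-j(s-1/p)})$ uniformly on $I$; see [25]. The first claim follows from Minkowski's and Hoeffding's inequalities, and the second from Theorem 2(b). ∎

**Remark 1:** By Theorem 3, the Dvoretzky-Kiefer-Wolfowitz inequality (with any constants), Donsker's theorem for the empirical process and the Chung-Smirnov law of the iterated logarithm all fail for general stationary NA sequences. Theorem 1 therefore cannot be extended from the linear summands $X_iv_i$ to coordinatewise monotone vector functions of $X_i$.

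**Remark 2:** Pairwise negative dependence is not enough for Theorem 1. The walks constructed in [12] have pairwise independent steps and violate (3.7) for $r=2$.

## CONCLUSION AND SUGGESTIONS

For norms of linear statistics, negative orthant dependence costs only a universal constant. Tail bounds, maximal inequalities and strong laws can thus be read off from the independent case. For the uniform error of the empirical survival function, the worst-case cost is a factor of order $\sqrt{\log n}$, even for stationary NA data.

Three questions remain open. The first is to find a useful numerical value of $K$, which our proof does not provide. The second is whether $\widetilde X$ can be replaced by $X^*-EX$ in Theorem 1(a). For even $\Phi$ this follows by convexity, with $2K$ in place of $K$. The third is whether a stationary NA sequence can attain the constant $1/2$ of Theorem 2.
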